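# A short convergence proof for the policy improvement-value approximation algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof that van der Wal's policy improvement-value approximation algorithm stops with a nearly optimal policy. The setting is a finite average reward Markov decision process with unichained, aperiodic transition matrices, and the evaluation tolerance must be small compared to the switching threshold. The proof rests on one identity for the gain and relative values, applied first to the old policy and then to the new one. It handles improvements in recurrent and in transient states together, and it needs a weaker condition on the tolerance than the original proof.

## 1. Introduction and notations

We study a variant of Howard's policy iteration [5], due to van der Wal, in which each policy is evaluated only approximately. The case without transient states was treated in [9] and the unichain case in [10]. The hard part of [10] concerns replacements that affect transient states only. There the $n$-period rewards of both policies are expanded, subtracted and passed to the limit. This settles the states where the action changes, and a further argument with closed sets settles the other transient states. We dispense with these steps by making the comparison at the exact relative value vector of the old policy.

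The ingredients are known. Lemma 2.2 is the classical series solution of the evaluation equations. Its use for comparing two policies comes from the theory of exact policy iteration, see Howard [5], Blackwell [1], Veinott [8] and Puterman [6, section 8.6]. The idea that a sufficiently accurate approximate step is an exact improvement step occurs, for other algorithms, in Cooper, Henderson and Lewis [3], Fang and Cao [4] and Boone and Tuynman [2]. Section 3 condenses sections 3 and 4 of [10]. Our contribution is to combine these ideas into one short argument. It uses only elementary facts about finite Markov chains, and the convergence of exact policy iteration is not assumed.

Let $S=\{1,\dots,N\}$ be the set of states and $A$ the finite set of actions. A policy $f:S\to A$ has a reward vector $r_f$ and a transition matrix $P_f$, whose $i$-th rows depend on $f$ only through $f(i)$. We write

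$$L_fv:=r_f+P_fv,\qquad e:=(1,\dots,1)^T,\qquad sp(v):=\max_i v(i)-\min_i v(i).$$

As in [10], every $P_f$ is assumed throughout to be aperiodic, with a single recurrent class $\mathrm{Rec}(f)$. Transient states are allowed. (Periodicity can be removed beforehand by Schweitzer's transformation [7].) Thus $P_f$ has a unique stationary distribution, the row vector $\pi_f$. Its support is $\mathrm{Rec}(f)$, and $P_f^t\to e\pi_f$. The gain $g_f$ and the relative value vector $v_f$ are determined by

$$L_fv_f=v_f+g_fe,\qquad \pi_fv_f=0. \tag{1.1}$$

The optimal gain is $g^*:=\max_f g_f$.

The powers of $P_f-e\pi_f$ tend to zero, so they do so geometrically. Since there are finitely many policies, we can fix $b$ and $0\le\rho<1$ with

$$|P_f^t(i,j)-\pi_f(j)|\le b\rho^t\qquad\text{for all } f,\ i,\ j \text{ and } t=0,1,\dots \tag{1.2}$$

Put $K:=Nb/(1-\rho)$, and let $\theta$ be the least positive number among all $\pi_f(i)$.

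**The algorithm**

Choose $\alpha>0$, $\varepsilon>0$, a policy $f$ and a vector $v$. An iteration step has two parts.

*Value approximation.* Replace $v$ by $L_fv$, and repeat this until the latest change in $v$ has span at most $\varepsilon$.

*Policy improvement.* Let $C$ be the set of states $i$ with $\max_h(L_hv-L_fv)(i)>\alpha$. If $C$ is empty, stop. Otherwise let $h$ take a maximizing action on $C$ and agree with $f$ elsewhere. Begin the next step with $h$ and the present $v$.

At the end of the value approximation, $L_fv-v$ is $P_f$ times the latest change. A stochastic matrix does not increase the span, so

$$sp(L_fv-v)\le\varepsilon. \tag{1.3}$$

With $\zeta:=L_hv-L_fv$, a replacement of $f$ by $h$ satisfies

$$C\neq\emptyset,\qquad \zeta(i)>\alpha\ \text{ for } i\in C,\qquad h(i)=f(i)\ \text{ for } i\notin C. \tag{1.4}$$

We will show that, if $K\varepsilon\le\alpha$, every replacement is an improvement in one of two ways.

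A: $C$ meets $\mathrm{Rec}(h)$. Then $g_h>g_f$.

B: $C$ does not meet $\mathrm{Rec}(h)$. Then $g_h=g_f$ and $v_h\ge v_f$, with strict inequality on $C$.

Under this condition the algorithm therefore stops, and its last policy satisfies

$$g_f\ge g^*-\alpha-\varepsilon. \tag{1.5}$$

In [10] the same conclusions are reached under the two conditions $\varepsilon\le\theta\alpha$ (case A) and $2K\varepsilon<\alpha$ (case B).

Section 2 contains two lemmas, section 3 proves (1.5), and section 4 treats cases A and B. Some remarks follow in section 5.

## 2. Preliminary results

The constant $K$ enters only through the following estimate.

**Lemma 2.1.** For every policy $f$ and every $x\in\mathbb R^N$,

$$\sum_{t=0}^\infty sp(P_f^tx)\le K\,sp(x).$$

**Proof.** Adding a multiple of $e$ to $x$ changes neither side, so assume $|x(j)|\le sp(x)/2$ for all $j$. By (1.2), each component of $P_f^tx$ is within $Nb\rho^t\,sp(x)/2$ of the number $\pi_fx$. Hence $sp(P_f^tx)\le Nb\rho^t\,sp(x)$. Now sum over $t$. □

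The next lemma recovers the gain and the relative values from an arbitrary trial vector $w$.

**Lemma 2.2.** For every policy $f$ and every $w\in\mathbb R^N$, with $d:=L_fw-w$,

$$g_f=\pi_fd, \tag{2.1}$$

$$v_f=w-(\pi_fw)e+\sum_{t=0}^\infty P_f^t(d-g_fe). \tag{2.2}$$

**Proof.** By (1.1), the vector $x:=v_f-w$ satisfies $x-P_fx=d-g_fe$. Multiplying by $\pi_f$ gives (2.1). Multiplying by $I+P_f+\dots+P_f^{n-1}$ gives

$$x-P_f^nx=\sum_{t=0}^{n-1}P_f^t(d-g_fe).$$

Since $P_f^nx\to(\pi_fx)e=-(\pi_fw)e$, we obtain (2.2). □

## 3. The error bound (1.5)

Here we prove (1.5). The same computation gives the criterion of [10] for case A. We do not need that criterion for convergence, but include it because it can apply when $K\varepsilon>\alpha$.

**Theorem 3.1.** Let $f$ and $v$ satisfy (1.3).

(i) If $L_hv\le L_fv+\alpha e$ for all policies $h$, then (1.5) holds.

(ii) If $h$ satisfies (1.4), $C$ meets $\mathrm{Rec}(h)$ and $\varepsilon\le\theta\alpha$, then $g_h>g_f$.

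**Proof.** Let $h$ be any policy, $d:=L_fv-v$ and $\zeta:=L_hv-L_fv$. By (2.1), $g_h=\pi_h(d+\zeta)$ and $g_f=\pi_fd$. Two averages of $d$ differ by at most $sp(d)$, so

$$|g_h-g_f-\pi_h\zeta|\le\varepsilon .$$

In (i) we have $\pi_h\zeta\le\alpha$ for every $h$. In (ii) we have $\pi_h\zeta>\theta\alpha\ge\varepsilon$. □

## 4. Cases A and B; every replacement is an improvement

We now use Lemma 2.2 twice: for $f$ with trial vector $v$, and for $h$ with trial vector $v_f$.

**Theorem 4.1.** Let $f$, $h$ and $v$ satisfy (1.3) and (1.4), and let $K\varepsilon\le\alpha$. If $C$ meets $\mathrm{Rec}(h)$, then $g_h>g_f$. Otherwise $g_h=g_f$ and $v_h\ge v_f$, with $v_h(i)>v_f(i)$ for all $i\in C$.

**Proof.** The span is a seminorm that ignores multiples of $e$. So (2.2) with $w=v$, followed by Lemma 2.1 and (1.3), gives

$$sp(v_f-v)\le K\varepsilon\le\alpha .$$

Consider

$$\Delta:=L_hv_f-L_fv_f=\zeta+(P_h-P_f)(v_f-v).$$

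Outside $C$ the two policies agree, so $\Delta=0$ there. Each component of the last term is a difference of two averages of $v_f-v$, and is therefore at least $-\alpha$. Hence $\Delta>0$ on $C$.

Now apply Lemma 2.2 to $h$ with $w=v_f$. By (1.1) we have $d=g_fe+\Delta$, so (2.1) reads

$$g_h=g_f+\pi_h\Delta .$$

If $C$ meets $\mathrm{Rec}(h)$, this gives $g_h>g_f$. Otherwise $\pi_h$ vanishes on $C$, so $g_h=g_f$ and $\pi_hP_f=\pi_hP_h=\pi_h$. By uniqueness $\pi_h=\pi_f$, whence $\pi_hv_f=0$, and (2.2) reads

$$v_h=v_f+\sum_{t=0}^\infty P_h^t\Delta\ \ge\ v_f+\Delta . \qquad\square$$

Convergence follows at once. We let the tolerance vary from step to step, so as to cover both versions of the algorithm proposed in [10].

**Corollary 4.1.** Let the $k$-th iteration step use a tolerance $\varepsilon_k>0$, where $K\varepsilon_k\le\alpha$ for all sufficiently large $k$. Then the algorithm stops. If it stops in step $k$ with policy $f$, then $g_f\ge g^*-\alpha-\varepsilon_k$.

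**Proof.** In a value approximation each change is $P_f$ times the preceding one. By Lemma 2.1 the spans of the changes tend to zero, so each value approximation ends.

By Theorem 4.1, from some step on every replacement strictly increases the pair $\big(g_f,\sum_iv_f(i)\big)$ in the lexicographic order. There are finitely many policies, so the algorithm stops. The bound is Theorem 3.1(i). □

## 5. Concluding remarks

Corollary 4.1 can be used in two ways.

(i) With a fixed tolerance $\varepsilon\le\alpha/K$, no policy occurs twice. This condition does not involve $\theta$, and it allows twice the tolerance that [10] allows in case B.

(ii) With $\varepsilon_k\downarrow0$, the algorithm stops without any knowledge of $b$, $\rho$ or $\theta$.

Any constant for which Lemma 2.1 holds may serve as $K$. For example, suppose some state is reached in one step with probability at least $\delta>0$ from every state under every action. Then $sp(P_fx)\le(1-\delta)\,sp(x)$, so $K=1/\delta$ will do, and the condition becomes $\varepsilon\le\delta\alpha$.

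Finally, Theorems 3.1 and 4.1 do not use the way in which $v$ was computed, nor the fact that $h$ takes maximizing actions. Any evaluation method that achieves (1.3) may be used, and any nonempty set of changes that each gain more than $\alpha$ may be carried out.

## 6. References

[1] Blackwell, D., Discrete dynamic programming, Ann. Math. Statist. 33 (1962), 719-726.

[2] Boone, V. and A. Tuynman, Towards Blackwell optimality: Bellman optimality is all you can get, arXiv:2510.13476, 2025.

[3] Cooper, W.L., S.G. Henderson and M.E. Lewis, Convergence of simulation-based policy iteration, Probab. Engrg. Inform. Sci. 17 (2003), 213-234.

[4] Fang, H.-T. and X.-R. Cao, Potential-based online policy iteration algorithms for Markov decision processes, IEEE Trans. Automat. Control 49 (2004), 493-505.

[5] Howard, R.A., Dynamic programming and Markov processes, MIT Press, Cambridge (Mass.), 1960.

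[6] Puterman, M.L., Markov decision processes: discrete stochastic dynamic programming, Wiley, New York, 1994.

[7] Schweitzer, P.J., Iterative solution of the functional equations of undiscounted Markov renewal programming, J. Math. Anal. Appl. 34 (1971), 495-501.

[8] Veinott, A.F., Jr., On finding optimal policies in discrete dynamic programming with no discounting, Ann. Math. Statist. 37 (1966), 1284-1294.

[9] Van der Wal, J., A successive approximation algorithm for an undiscounted Markov decision process, Computing 17 (1976), 157-162.

[10] Van der Wal, J., A policy improvement-value approximation algorithm for the ergodic average reward Markov decision process, Memorandum COSOR 78-27, Eindhoven University of Technology, 1978.
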